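\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blk}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Near-Exact Response Time Bounds for Parallel Real-Time Tasks on a Fixed Number of Uniform Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated and semi-federated scheduling reserve processing capacity for a DAG task according to a response time bound that holds for every work-conserving scheduler. The existing bounds can be far above the true worst case, even on a few processors. We give a bound that exceeds the exact worst-case response time by a factor of at most $1+\eps$, for every DAG and all processor speeds. The worst case is taken over all work-conserving schedules, with preemption and migration, and all execution times between zero and the WCETs. For every fixed number $m$ of processors, the bound is computed in time polynomial in the input length and $1/\eps$, although with a large degree. If $m$ is part of the input and speeds may differ, we show that no polynomial-time bound is always within a factor $m^{1/3-\eta}$ of the worst case, for any fixed $0<\eta<1/3$, unless P${}={}$NP. We also apply the new bound to capacity allocation in semi-federated scheduling.
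\end{abstract}

\section{Introduction}

Parallel real-time software on multi-cores is commonly described by a directed acyclic graph (DAG) of sequential pieces of code. To guarantee its deadline, a designer needs an upper bound on its response time, and any pessimism in that bound is paid for in hardware. \emph{Federated scheduling} \cite{li} reserves for each heavy task as many processors as the bound asks for. The \emph{semi-federated scheduling} of Jiang, Guan, Long and Yi \cite{jiang} also hands out fractions of processors, which it treats as slower processors. It rests on their Theorem~1: under work-conserving scheduling on processors with speeds $\delta_1\ge\dots\ge\delta_m$, a DAG with total workload $C$ and longest path $L$ has response time
\begin{equation}\label{e:jiang}
R\le\frac{C+\lambda L}{S_m},\qquad \lambda=\max_{x}\frac{S_m-S_x}{\delta_x},
\end{equation}
where $S_x=\delta_1+\dots+\delta_x$. On identical processors this is Graham's bound \cite{graham}, which has since been improved by the multi-path bounds of He et al.\ \cite{he22,he23}.

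However, all these bounds summarize the DAG by a few numbers. Bound (\ref{e:jiang}) can be too large by a factor approaching $m-1$, and the multi-path bounds by a factor approaching $2m/(m+1)$ (Section~\ref{s:compare}). Exact analysis by constraint solving \cite{sun} has no polynomial bound on its running time.

In this work we remove this pessimism, up to a factor $1+\eps$, for every fixed number of processors. Let $R^*$ be the exact worst-case response time in the setting of (\ref{e:jiang}), where the scheduler may preempt and migrate and vertices may finish early. For a DAG with $n$ vertices we compute a number $B$ with
\[
R^*\le B\le(1+\eps)R^*
\]
in time $2^{O(m^2)}(n/\eps)^{O(m)}$ times a polynomial in the input length. No safe bound for this setting can be below $B/(1+\eps)$ on any task. To our knowledge, no such guarantee was known even for identical processors.

The main obstacle is that exponentially many sets of vertices can be finished at a given moment. We overcome it in the following steps.

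First, we express $R^*$ as the supremum of the lengths of certain sequences, called \emph{plans}. Wherever all processors are busy, a plan can be rearranged without regard to work conservation.

Second, we show that every plan can be rearranged and cut recursively into parts, each determined by $O(m)$ vertices and the work they receive. Here we adapt the separator method recently developed for minimizing the makespan of unit jobs on identical machines \cite{openai}. Section~\ref{s:related} says which ideas come from that work.

Finally, we round each vertex relative to its own WCET and search all such decompositions by dynamic programming. This gives the main result, Theorem~\ref{t:main}.

Theorem~\ref{t:hard} shows that for general speeds the restriction on $m$ cannot be dropped unless P${}={}$NP. Theorem~\ref{t:semi} applies the bound to semi-federated scheduling, where $m$ counts only the processors used by one task. Our results are theoretical: the constants in the running time are large, and we do not claim that the algorithm is practical as it stands.

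\section{Preliminary}\label{s:pre}

\subsection{Task Model}

A task is a DAG on the vertices $V=\{1,\dots,n\}$, numbered in topological order. Its deadline $D$ is at most its period, so it suffices to analyze one release, at time $0$. We write $u\prec v$ if $u\ne v$ and there is a path from $u$ to $v$. Then $u$ is an \emph{ancestor} of $v$, and $v$ is a \emph{descendant} of $u$. An \emph{antichain} is a set of pairwise incomparable vertices. For $X\subseteq V$, let $\up X$ consist of $X$ and all its descendants, and $\dn X$ of $X$ and all its ancestors. We put $[q]=\{1,\dots,q\}$, with $[0]=\emptyset$.

Vertex $v$ has a rational worst-case execution time (WCET) $c(v)>0$. Vertices with WCET zero can be deleted while keeping $\prec$ on the others. The sum of all WCETs is $C$, and the largest sum along a path is $L$.

\subsection{Work-Conserving Scheduling}

There are $m$ processors with rational speeds $\delta_1\ge\dots\ge\delta_m>0$. Processor $j$ performs $\delta_j$ units of work per time unit. In an \emph{execution}, each vertex has a demand $e(v)\in[0,c(v)]$. It finishes as soon as its ancestors have finished and it has received $e(v)$ units of work. It is \emph{eligible} while its ancestors are finished and it is not.

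As in \cite{funk,jiang}, executions are \emph{work-conserving}: when $k$ vertices are eligible, $\min(k,m)$ of them run on the processors $1,\dots,\min(k,m)$, one on each. The choice of these vertices and their assignment are arbitrary and may change finitely often. The \emph{response time} is the last finishing time, and $R^*$ is its supremum over all executions. A bound is \emph{safe} if it is at least $R^*$.

\section{Plans of a Single DAG}\label{s:plans}

This section replaces executions by combinatorial objects and introduces the operations that we perform on them.

\subsection{Stages and Plans}

\begin{define}[Stage]
A \emph{stage} has a size $s>0$, a list $(x_1,\dots,x_k)$ of distinct vertices, and one of three kinds.
\begin{itemize}
\item A \emph{full} stage has $k=m$, and a \emph{narrow} stage has $1\le k<m$. Both have length $s$ and give $\delta_js$ units of work to $x_j$.
\item A \emph{skip} stage has $k=1$. It has length $0$ and gives $s$ units of work to $x_1$.
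\end{itemize}
The kind and the list together form the \emph{type} of the stage.
\end{define}

Skip stages account for the unused parts of the WCETs. The length and the work vector of a finite sequence of stages are obtained by summation. In set expressions, a stage or a sequence stands for the set of vertices that occur in it.

\begin{define}[Plan]
A finite sequence of stages is \emph{ordered} if, whenever $u\prec v$, every stage containing $u$ comes strictly before every stage containing $v$. It is a \emph{plan} if, in addition, every vertex that occurs after a narrow stage $X$ lies in $\up X$.
\end{define}

Each stage of an ordered sequence is an antichain. The next property is also immediate from the definition, and we use it throughout.

\begin{property}\label{p:order}
Let $Y$ be a stage of an ordered sequence, and let $v\notin Y$. If $v$ occurs before $Y$, then $v\notin\up Y$. If $v$ occurs after $Y$, then $v\notin\dn Y$. The sequence stays ordered when a stage $X\subseteq Y$ is moved directly before or after $Y$.
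\end{property}

\begin{lemma}\label{l:plan}
(a) The length of a plan with work at most $c$ is the response time of some execution. (b) The response time of an execution is the length of some plan with work exactly $c$.
\end{lemma}

\begin{proof}
(a) Delete the skip stages, take the remaining work as the demands, and run the stages one after another. Each vertex finishes at the end of the last stage that contains it or one of its ancestors, or at time $0$ if there is no such stage. Since the sequence is ordered, the vertices of a stage are eligible throughout that stage.

It remains to check that during a narrow stage $X$ every eligible vertex $v$ belongs to $X$. The ancestors of $v$ are finished and $v$ is not, so $v$ occurs in or after $X$. Hence $v\in\up X$. The vertices of $X$ are unfinished, so none is an ancestor of $v$. Thus $v\in X$.

(b) Cut the execution at every completion and every change of assignment. This gives an ordered sequence of full and narrow stages. For each $v$ with $e(v)<c(v)$, insert a skip stage of size $c(v)-e(v)$ at the instant when the last ancestor of $v$ finishes, or at time $0$ if it has none. Sort the skip stages at the same instant by vertex number. The sequence is still ordered, and its work is $c$.

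A narrow stage $X$ contains all vertices that are eligible at that time. A vertex that occurs later, even if only in a skip stage, is unfinished during $X$. It is therefore eligible or has an eligible ancestor, and so it lies in $\up X$.
\end{proof}

\subsection{Rearranging a Segment}

A \emph{segment} is an ordered sequence without narrow stages. A \emph{rearrangement} of it is a segment with the same work vector and the same length. It contains the same vertices. Hence replacing a contiguous segment of a plan by a rearrangement gives a plan again.

By Property~\ref{p:order}, all stages of one type in a segment can be merged into the first of them. There are finitely many ordered sequences of distinct types. For each of them, the nonnegative sizes with a prescribed work and length form a compact polytope, where size zero means that the stage is omitted. For this reason the maxima over rearrangements taken below exist.

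A \emph{ranking} is any topological numbering of $V$. The \emph{cost} of a stage is the sum of the ranks of its vertices. A segment $X_1\cdots X_r$ is \emph{canonical} if, for every $i$, no rearrangement of $X_i\cdots X_r$ starts with a stage cheaper than $X_i$.

\begin{lemma}\label{l:canon}
For every ranking, every segment has a canonical rearrangement.
\end{lemma}

\begin{proof}
Use induction on the number of types that occur in some rearrangement. The empty segment is canonical. Otherwise, choose a cheapest type with which a rearrangement can start. Among the rearrangements that start with it, take one whose first stage has maximum size. No rearrangement of the remaining stages contains this type, since such a stage could be merged into the first. So the induction hypothesis applies to the remaining stages.
\end{proof}

Let $i<j$. An \emph{exchange} from $X_i$ to $X_j$ is a pair $(a,b)$ with $a\in X_i\setminus X_j$ and $b\in X_j\setminus X_i$ such that no descendant of $a$ and no ancestor of $b$ occurs in $X_i\cdots X_j$.

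\begin{lemma}\label{l:exchange}
If $(a,b)$ is an exchange from $X_i$ to $X_j$, then some rearrangement of $X_i\cdots X_j$ starts with a stage on $(X_i\setminus\{a\})\cup\{b\}$. In particular, a canonical segment has no exchange in which $b$ has lower rank than $a$.
\end{lemma}

\begin{proof}
Split off a small initial part of $X_i$ and a small final part of $X_j$. Choose their sizes so that $a$ receives as much work in the first as $b$ does in the second. Interchange $a$ and $b$ in these two parts. Work and length are unchanged, whatever the speeds and kinds involved. The new occurrence of $b$ is in the first stage. That stage contains no descendant of $b$, and no stage contains an ancestor of $b$. The symmetric statement holds for $a$, so the sequence is ordered.
\end{proof}

The next lemma is the counterpart for stages of the separator construction in \cite{openai}.

\begin{lemma}\label{l:sep}
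Let $H=\dn H$. Consider a nonempty segment that has no exchange $(a,b)$ with $a\notin H$ and $b\in H$. Write it as $I'YI''$, where $Y$ is the first stage for which
\[
I''\cap H\subseteq\up Y .
\]
Then $I'\subseteq H\cup\dn Y$ and $I'\cap I''\subseteq Y$.
\end{lemma}

\begin{proof}
Let the segment be $X_1\cdots X_r$. The last stage satisfies the condition, so $Y=X_t$ exists. Suppose that the first claim fails. Let $i<t$ be the largest index such that $X_i$ contains a vertex $a\notin H\cup\dn Y$. The complement of $H\cup\dn Y$ is closed under descendants, so neither $a$ nor a descendant of $a$ occurs in $X_{i+1}\cdots X_t$.

By the choice of $t$, there is a smallest $j>i$ such that $X_j$ contains a vertex $b\in H\setminus\up X_i$. This set is closed under ancestors, so neither $b$ nor an ancestor of $b$ occurs in $X_i\cdots X_{j-1}$. If $j>t$, then $b\in\up X_t$, which contradicts the last sentence. Thus $j\le t$, and $(a,b)$ is an exchange of the excluded form. This proves the first claim.

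Now let $v\in I'\cap I''$ and $v\notin Y$. By Property~\ref{p:order}, $v$ is in neither $\up Y$ nor $\dn Y$. Then $v\in I'$ gives $v\in H$, while $v\in I''$ gives $v\notin H$, a contradiction.
\end{proof}

We call $Y$ the \emph{separator} for $H$. Removing it need not complete any vertex, so a recursion on $I'$ and $I''$ could go on forever. To prevent this we \emph{collect at $Y$}. That is, we rearrange each of $I'$ and $I''$ to maximize the total size of its stages $X\subseteq Y$, and then move all these stages directly before $Y$. Together with $Y$ they form the \emph{block} $\blk Y$. Its vertex set is $Y$, and its last stage is $Y$. By maximality we have the following.

\begin{property}\label{p:collect}
Collecting at $Y$ adds no vertex to either side. Afterwards, no rearrangement of either side contains a stage $X\subseteq Y$.
\end{property}

\section{Decomposition of a Plan}\label{s:decomp}

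We now cut a plan recursively at separators. The aim is to keep the description of each part short, however deep the recursion goes. This section only proves that a decomposition exists; the algorithm never computes a rearrangement.

\subsection{Landmarks}

\begin{define}[Landmark]
A \emph{landmark} is a set of at most $m$ vertices. Given a list of landmarks, a vertex is \emph{plain} if it belongs to none of them. The \emph{signature} of a plain vertex $v$ records, for each landmark $X$, whether $v\in\up X$, whether $v\in\dn X$ and, if $X=\{p\}$, whether $v<p$. The list \emph{distinguishes} two sets if no plain vertex of one has the same signature as a plain vertex of the other.
\end{define}

In particular, the two sets share no plain vertex. They remain distinguished if they shrink or if the list grows. To show that two sets are distinguished, we will give a set that is defined by signatures, contains all plain vertices of one, and contains no plain vertex of the other.

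\begin{define}[Forward Segment]\label{d:forward}
Let $I$ be a contiguous segment of an ordered sequence. Let $P$ and $Q$ be the sets of vertices that occur before and after $I$. Let $0\le q\le n$, and let $A$ be either $\emptyset$ or a non-narrow stage directly before $I$. Then $I$ is \emph{forward with anchor $(A,q)$} if:
\begin{itemize}
\item[F1.] at most six landmarks distinguish $I$ from $P\setminus([q]\cup\dn A)$;
\item[F2.] at most four landmarks distinguish $I$ from $Q$;
\item[F3.] $I\cap[q]\subseteq\up A$;
\item[F4.] if $A\neq\emptyset$, then for no rearrangement $\tilde I$ of $I$ does $A\tilde I$ have an exchange $(a,b)$ from its first stage with $b<a$.
\end{itemize}
It is \emph{backward} if it is forward after reversing the sequence, the relation $\prec$ and the vertex numbering.
\end{define}

Reversal does not change which sets a list distinguishes. For the anchor $(\emptyset,0)$, conditions F3 and F4 are void. The definition depends on the rest of the sequence only through $P$, $Q$ and $A$.

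\begin{lemma}\label{l:twelve}
At most twelve landmarks distinguish a forward or backward segment from the rest of the sequence.
\end{lemma}

\begin{proof}
By symmetry let $I$ be forward. To the landmarks of F1 and F2 add $A$ and, if $q>0$, also $\{q\}$. By Property~\ref{p:order} and F3, the set $([q]\cup\dn A)\setminus\up A$ contains every plain vertex of $P\cap([q]\cup\dn A)$ and no plain vertex of $I$.
\end{proof}

\subsection{Splitting a Segment}

\begin{lemma}\label{l:split}
Every nonempty forward or backward segment has a rearrangement made of a block $\blk Y$, possibly a second block $\blk Z$, and at most three nonempty subsegments, such that:
\begin{enumerate}
\item every subsegment is forward or backward, and the stage in its anchor, if any, is the old one or belongs to a block;
\item no rearrangement of a subsegment has a stage contained in $Y$;
\item for any two subsegments there is $X\in\{Y,Z\}$ such that their common vertices lie in $X$ and no rearrangement of either has a stage contained in $X$.
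\end{enumerate}
\end{lemma}

\begin{proof}
The proof uses only that the surrounding sequence is ordered. So by reversal we may assume that the segment $I$ is forward, with anchor $(A,q)$.

\emph{First cut.} Make $I$ canonical for the vertex numbering. Let $p$ be the smallest vertex of $I\setminus\up A$, or let $p=n$ if this set is empty. Then $p\ge q$ by F3, and
\begin{equation}\label{e:low}
I\cap[p]\subseteq\up A\cup\{p\}.
\end{equation}
Lemmas~\ref{l:exchange} and~\ref{l:sep}, with $H=[p]$, give $I=I'YI''$ with
\begin{equation}\label{e:Y}
I'\subseteq[p]\cup\dn Y,\qquad I''\cap[p]\subseteq\up Y.
\end{equation}
We claim that also
\begin{equation}\label{e:anchor}
[q]\cup\dn A\subseteq[p]\cup\dn Y.
\end{equation}
This is clear if $p=n$ or $A=\emptyset$. Otherwise consider the segment $AI$. By F4 and Lemma~\ref{l:exchange}, it satisfies the hypothesis of Lemma~\ref{l:sep} for $[p]$. Its separator is not $A$, because $p\in I\setminus\up A$. Hence its separator is $Y$, and $A\subseteq[p]\cup\dn Y$. The latter set is closed under ancestors, which proves (\ref{e:anchor}).

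Collect at $Y$, and keep the names $I'$ and $I''$ for what remains of the two sides.

\emph{Second cut.} If $I'$ is nonempty, make it canonical for a ranking that lists $\dn Y$ first. Lemmas~\ref{l:exchange} and~\ref{l:sep}, with $H=\dn Y$, give $I'=JZJ'$ with
\begin{equation}\label{e:Z}
J\subseteq\dn Y\cup\dn Z,\qquad J'\cap\dn Y\subseteq\up Z.
\end{equation}
Collect at $Z$ within $I'$, again keeping the names. Collecting preserves (\ref{e:low})--(\ref{e:Z}). The segment has become
\[
J\ \blk Z\ J'\ \blk Y\ I'',
\]
or just $\blk Y\,I''$ if $I'$ was empty. The subsegments are the nonempty ones among $J$, $J'$ and $I''$. Statements 2) and 3) follow from Property~\ref{p:collect} and the last claim of Lemma~\ref{l:sep}. It remains to prove 1).

\emph{$I''$ is forward with anchor $(Y,p)$.} By (\ref{e:Y}) and (\ref{e:anchor}), a vertex that occurs before $I''$ and is outside $[p]\cup\dn Y$ lies in $P\setminus([q]\cup\dn A)$. So F1 is inherited from $I$. So is F2, and F3 is part of (\ref{e:Y}).

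For F4, let $E$ be the stages that were collected from the right of $Y$, and let $\tilde I$ be a rearrangement of $I''$. Then $YE\tilde I$ is a rearrangement of the suffix of the canonical segment that began with $Y$. As $E\subseteq Y$, an exchange from the first stage of $Y\tilde I$ is also one in $YE\tilde I$. If it had $b<a$, Lemma~\ref{l:exchange} would give that suffix a cheaper first stage, which is impossible.

\emph{$J$ is forward with anchor $(A,q)$.} It begins where $I$ begins, and each of its rearrangements extends to one of $I$. So F1, F3 and F4 are inherited. For F2 take the landmarks $Y,Z$ and the set
\[
U=(\dn Y\cup\dn Z)\setminus\up Z .
\]
Every plain vertex of $J$ lies in $U$, by (\ref{e:Z}) and Property~\ref{p:order}. Consider an occurrence of a plain vertex $v$ after $J$. It comes after $Z$, so $v\notin\dn Z$. If $v\in\dn Y$, the occurrence comes before $Y$ and is therefore in $J'$. Then $v\in\up Z$ by (\ref{e:Z}). In either case $v\notin U$.

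\emph{$J'$ is backward with anchor $(\emptyset,0)$.} We must distinguish $J'$ from what follows it with six landmarks, and from what precedes it with four.

For the former, take $Y$, $\{p\}$ and the four landmarks that distinguish $I$ from $Q$. The block $\blk Y$ has no plain vertex. By (\ref{e:Y}) and Property~\ref{p:order}, the set $([p]\cup\dn Y)\setminus\up Y$ contains every plain vertex of $J'$ and none of $I''$.

For the latter, take $A,\{p\},Y,Z$ and the set
\[
U'=\up Z\cup\bigl(\up A\setminus(\dn Y\cup\dn Z)\bigr).
\]
Let $v\in J'\setminus\up Z$ be plain. Then $v\notin\dn Z$ by Property~\ref{p:order}, and $v\notin\dn Y$ by (\ref{e:Z}). So $v\in[p]$ by (\ref{e:Y}), and $v\in\up A$ by (\ref{e:low}). Thus $U'$ contains all plain vertices of $J'$.

Finally, consider an occurrence of a plain vertex $v$ before $J'$. It comes before $Z$, so $v\notin\up Z$. If $v\in\up A$, the occurrence comes after $A$ and is therefore in $J$. Then $v\in\dn Y\cup\dn Z$ by (\ref{e:Z}). In either case $v\notin U'$.
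\end{proof}

\subsection{The Complete Decomposition}

\begin{theorem}\label{t:decomp}
For every plan there is a plan with the same work and length of the form $I_0K_1I_1\cdots K_\ell I_\ell$ with the following properties.
\begin{enumerate}
\item Each $K_i$ is a nonempty run of narrow stages with a common vertex set $X_i$. Each $I_i$ is a segment, possibly empty.
\item Each nonempty $I_i$ is the root of a finite tree of segments. An inner node is the concatenation of its at most five children, and the leaves are blocks.
\item Each node, each run $K_i$ and each suffix $I_iK_{i+1}\cdots I_\ell$ is distinguished from the rest of the plan by at most twelve landmarks.
\item The number of \emph{pieces}, meaning leaves and runs, is at most $M=13n\,2^{12m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Move each narrow stage directly behind the first narrow stage with the same vertex set. This gives a plan: the moved stage inherits the plan condition from that first stage, and no other stage gets a new stage after it. We now have the form in 1), with distinct antichains $X_i$. The plan condition gives $\up X_1\supseteq\up X_2\supseteq\cdots$. The inclusions are strict, since $X_i$ is the set of minimal vertices of $\up X_i$. Hence $\ell\le n$.

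A vertex outside $X_i$ lies in $\up X_i$ if it occurs after $K_i$, and does not if it occurs before $K_i$. So the landmark $X_i$ distinguishes the two sides of $K_i$, and $K_i$ itself has no plain vertex. This proves 3) for runs and suffixes. It also shows that each $I_i$ is forward with anchor $(\emptyset,0)$.

Apply Lemma~\ref{l:split} to each nonempty $I_i$, and recursively to all subsegments. Call one application a \emph{step}. A step changes no existing block, and for any segment disjoint from the one being split it preserves the sets $P$ and $Q$. So the segments still to be split remain forward or backward. By 2) and 3) of Lemma~\ref{l:split}, different steps within one $I_i$ have different vertex sets $Y$. The recursion is therefore finite, which gives 2). Lemma~\ref{l:twelve} gives 3) for inner nodes, and for a block its own vertex set serves as the landmark.

To count the steps, call a vertex of a segment \emph{private} if it occurs nowhere else in the plan, and \emph{shared} otherwise. By Lemma~\ref{l:twelve}, each segment that we split has at most $12m$ shared vertices. Call a step \emph{opening} if one of its blocks contains a private vertex of the segment being split. From then on that vertex occurs in a block, and is private to no segment that we split. So there are at most $n$ opening steps.

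In any other step, $Y$ consists of shared vertices. Moreover, by 3) of Lemma~\ref{l:split}, each private vertex becomes private to one subsegment. Delete the opening steps from the forest of steps. At most $(n+1)+3n$ trees remain. In each of them the sets $Y$ are distinct subsets of the shared vertices of the root segment. So there are at most $n+(4n+1)2^{12m}$ steps in all. Each makes at most two blocks, and there are at most $n$ runs. This proves 4).
\end{proof}

\section{The Response Time Bound}\label{s:bound}

\subsection{The Algorithm}

Let $0<\eps\le1$ be rational, and put
\[
\hat c=(1+\eps)c,\qquad N=\lceil 2M/\eps\rceil .
\]
The \emph{unit} of vertex $v$ is $\hat c(v)/N$. Since each vertex has its own unit, the size of our table will not depend on the ratios between WCETs or between speeds.

\begin{define}[Simple Budget]
A \emph{budget} is a vector $w$ that gives each vertex a whole number of units between $0$ and $N$. It is \emph{simple} if there is a list of at most twelve landmarks such that, for plain $v$, the ratio $w(v)/\hat c(v)$ is $0$ or $1$ and depends only on the signature of $v$.
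\end{define}

Let $\mathcal F$ be the set of simple budgets. It contains $0$ and $\hat c$. We enumerate it by choosing the landmarks, the values on their at most $12m$ vertices, and one of a constant number of functions of the signature. Thus
\begin{equation}\label{e:size}
|\mathcal F|=O\bigl((n+1)^{12m}(N+1)^{12m}\bigr).
\end{equation}

A \emph{split} of $w$ is a sum $w=w_1+\dots+w_r$ of members of $\mathcal F$ such that, for $i<j$, no vertex in the support of $w_j$ is an ancestor of a vertex in the support of $w_i$.

Suppose that $\supp w$ is an antichain $X$ with $1\le|X|\le m$. Let $T(w)$ be the longest time for which exactly the vertices of $X$ can run within the budget $w$:
\[
T(w)=\max_{s\ge0}\Bigl\{\sum_\pi s_\pi:\ \sum_\pi\delta_{\pi(v)}s_\pi\le w(v)\ \ \forall v\in X\Bigr\}.
\]
Here $\pi$ ranges over the bijections $X\to\{1,\dots,|X|\}$, so this is a linear program with at most $m!$ variables. Algorithm~\ref{a:bound} combines these values, using a table $F$ for segments and a table $G$ for plans.

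\begin{algorithm}
\caption{Computing the bound $B$.}\label{a:bound}
\begin{algorithmic}[1]
\FOR{each $w\in\mathcal F$, by increasing total number of units}
\STATE $F(w)=T(w)$ if $\supp w$ is an antichain of size $m$, and $F(w)=0$ otherwise\label{ln:leaf}
\FOR{each split of $w$ into nonzero $w_1,\dots,w_r$, $2\le r\le5$}
\STATE $F(w)=\max\{F(w),\ F(w_1)+\dots+F(w_r)\}$\label{ln:F}
\ENDFOR
\STATE $G(w)=F(w)$\label{ln:G0}
\FOR{each split $w=w_1+w_2+w_3$ in which $X=\supp w_2$ is an antichain, $1\le|X|<m$ and $\supp w_3\subseteq\up X$}
\STATE $G(w)=\max\{G(w),\ F(w_1)+T(w_2)+G(w_3)\}$\label{ln:G}
\ENDFOR
\ENDFOR
\STATE \textbf{return} $B=G(\hat c)$
\end{algorithmic}
\end{algorithm}

\subsection{Safety and Accuracy}

\begin{theorem}\label{t:main}
For every DAG task and all processor speeds in the model of Section~\ref{s:pre}, and every rational $0<\eps\le1$, Algorithm~\ref{a:bound} returns a number $B$ with
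\[
R^*\le B\le(1+\eps)R^* .
\]
Its running time is $2^{O(m^2)}(n/\eps)^{O(m)}$ times a polynomial in the input length. An execution with response time $B/(1+\eps)$ can be found within the same time.
\end{theorem}

\begin{proof}
\emph{Accuracy.} We claim that for every $w\in\mathcal F$ there are a segment of length $F(w)$ and a plan of length $G(w)$, both with work at most $w$. In line~\ref{ln:leaf}, take the full stages given by the linear program, or the empty segment. In lines~\ref{ln:F} and~\ref{ln:G}, concatenate the sequences given by induction, using narrow stages for $T(w_2)$. The result is ordered by the definition of a split. In line~\ref{ln:G} it is a plan because $\supp w_3\subseteq\up X$. This proves the claim.

Take such a plan for $w=\hat c$ and divide all sizes by $1+\eps$. By Lemma~\ref{l:plan}(a), we obtain an execution with response time $B/(1+\eps)$. Hence $B\le(1+\eps)R^*$.

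\emph{Safety.} Consider any execution, with response time $R$. By Lemma~\ref{l:plan}(b), there is a plan with length $R$ and work $c$. We may assume that it has the form in Theorem~\ref{t:decomp}. In each piece, round the work of each vertex up to a whole number of units. Vertex $v$ then has at most
\[
\frac{N}{1+\eps}+M\le N
\]
units in total. Add the missing units to any piece that contains $v$. Now each piece has a budget that covers its work and whose support is exactly its vertex set. These budgets add up to $\hat c$.

Give each node and each suffix in Theorem~\ref{t:decomp} the sum of the budgets of its pieces, and give empty segments the budget $0$. The budgets of nodes, runs and suffixes are simple. Indeed, for the landmarks in 3) of that theorem, a plain vertex occurs either only inside the part or only outside it, and its signature tells which. Since the plan is ordered, the budgets of consecutive parts satisfy the order condition of a split.

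We show by induction that $F(w)$ is at least the length of a node with budget $w$. A block without a full stage has length $0$. In a block with a full stage, the vertex set is an antichain of size $m$, and every full stage lists exactly this set. So the length of the block is at most $T(w)$, and line~\ref{ln:leaf} applies. An inner node with one child equals that child. For any other inner node, line~\ref{ln:F} applies.

Next, $G(w)$ is at least the length of a suffix $I_iK_{i+1}\cdots I_\ell$ with budget $w$. For $i=\ell$ this follows from line~\ref{ln:G0}. For $i<\ell$, use downward induction and line~\ref{ln:G} with the budgets of $I_i$, of $K_{i+1}$ and of the next suffix. The plan condition makes this split admissible. For $i=0$ we get $B\ge R$. As the execution was arbitrary, $B\ge R^*$.

\emph{Running time.} By (\ref{e:size}), $|\mathcal F|$ is at most $2^{O(m^2)}(n/\eps)^{O(m)}$. The algorithm examines $|\mathcal F|^{O(1)}$ splits and solves at most $|\mathcal F|$ linear programs. Each table entry is a sum of at most $nN$ of their optimal values, so exact arithmetic stays within the stated time. The execution is recovered by storing the maximizing choices.
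\end{proof}

The minimum of $B$ and any other safe bound, such as (\ref{e:jiang}), satisfies the same two inequalities. So nothing is lost on tasks for which an older bound happens to be exact.

\subsection{An Arbitrary Number of Processors}

One may ask for a running time that is polynomial in $m$ as well. For general speeds this would imply P${}={}$NP, even with a far weaker accuracy.

\begin{theorem}\label{t:hard}
Fix $0<\eta<1/3$, and let $m$ be part of the input. Unless P${}={}$NP, no polynomial-time algorithm always returns a number $B$ with $R^*\le B\le m^{1/3-\eta}R^*$. This holds even if every path has at most two vertices and all processors but the fastest have the same speed.
\end{theorem}

In the reduction, the response time is large only if many groups of short vertices become eligible at different times, and the number of such times is governed by the independence number of a graph. The proof is in Appendix-A.

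\section{Capacity in Semi-Federated Scheduling}\label{s:semi}

For $g\ge1$, let $\Pi(g)$ be the platform with $\lfloor g\rfloor$ unit-speed processors and, if $g$ is not an integer, one processor of speed $g-\lfloor g\rfloor$. Write $R^*(g)$ for the worst-case response time on it. For a heavy task with $L<D<C$, Jiang et al.\ \cite{jiang} reserve the capacity
\[
\gamma=\frac{C-L}{D-L},
\]
for which (\ref{e:jiang}) gives $R^*(\gamma)\le D$. Their runtime dispatcher emulates the slow processor by a container task on a shared core.

Theorem~\ref{t:main} gives a better choice of capacity. Fix an integer $\bar m\ge1$, and let $1/\eps$ be an integer. Run Algorithm~\ref{a:bound} on $\Pi(g)$ for the grid values $g=1,1+\eps,\dots,\bar m$. Let $\hat g$ be the minimum of $\gamma$ and all grid values for which $B\le D$. For fixed $\bar m$, this takes time polynomial in the input length and $1/\eps$.

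\begin{theorem}\label{t:semi}
For a task with $L<D<C$, we have $\hat g\le\gamma$ and $R^*(\hat g)\le D$. Moreover, $\hat g<g+\eps$ for every $g\in[1,\bar m]$ with $R^*(g)\le D/(1+\eps)$.
\end{theorem}

\begin{proof}
The first two claims follow from the definition of $\hat g$, from (\ref{e:jiang}) and from Theorem~\ref{t:main}. For the last, let $g'$ be the smallest grid value with $g'\ge g$. In a plan for $\Pi(g')$, truncate each list to the number of processors of $\Pi(g)$, and use the speeds of $\Pi(g)$. The length is unchanged and the work does not grow. A stage that is now narrow was narrow before, with the same list, so the result is a plan. By Lemma~\ref{l:plan}, $R^*(g')\le R^*(g)$. Hence the bound on $\Pi(g')$ is at most $(1+\eps)R^*(g)\le D$, and $\hat g\le g'<g+\eps$.
\end{proof}

\section{Comparison with Existing Bounds}\label{s:compare}

We compare the bounds analytically, on three examples.

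\textbf{Uniform processors.} Take one vertex with WCET $1$ and the speeds $1,\delta,\dots,\delta$, where $m\ge3$. Then $R^*=1$. Since $\lambda\ge m-2$, bound (\ref{e:jiang}) is at least $(m-1)/(1+(m-1)\delta)$, which tends to $m-1$ as $\delta\to0$.

\textbf{Identical processors.} Let all speeds be $1$, and let $W_j$ be the largest total WCET of $j$ disjoint chains of $\prec$. The multi-path bound of \cite{he23}, shown there to dominate Graham's bound and the earlier multi-path bounds, is
\[
\min_{1\le j\le m}\Bigl\{L+\frac{C-W_j}{m-j+1}\Bigr\}.
\]
Consider two tasks, for an integer $k\ge2$. Task $\tau_1$ has $m+1$ independent vertices with WCET $1$. Task $\tau_2$ has $m$ vertices with WCET $1-1/k$, all of which precede $k+m$ vertices with WCET $1/k$. Both have $C=m+1$ and $W_j=j$ for $j\le m$.

Task $\tau_1$ can take time $2$. For $\tau_2$, Graham's bound applied to the second layer gives $R^*\le1+1/m+1/k$. So \emph{every} safe bound that depends only on $m,C,W_1,\dots,W_m$ is at least $2$ on $\tau_2$. As $k$ grows, the resulting lower bound on its ratio to $R^*$ tends to $2m/(m+1)$, which is already $4/3$ on two processors.

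\textbf{Reserved capacity.} Give $\tau_2$ the deadline $D=1+2/m$, with $m\ge3$ and $k=2m$. Then $\gamma=m^2/2$. For $\bar m=m$ and $\eps=1/(2m+3)$, our bound on $\Pi(m)$ is at most $(1+\eps)(1+\frac{3}{2m})=D$. Hence $\hat g\le m$.

\section{Related Work}\label{s:related}

Response time analysis for work-conserving DAG scheduling goes back to Graham \cite{graham}. For uniform processors, Jaffe \cite{jaffe} showed that such schedules are at most $\sqrt m+1/2$ times longer than optimal ones, and Bender and Rabin \cite{bender} bounded them in terms of total work and longest path. Bound (\ref{e:jiang}) uses the parameter $\lambda$ of Funk et al.\ \cite{funk}. On identical processors, He et al.\ \cite{he22,he23} exploit several long paths, and Sun et al.\ \cite{sun} compute the exact worst case of list scheduling with an SMT solver. Reservation-based federated scheduling \cite{ueter} is another way to let heavy tasks share processors.

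Our technique comes from makespan minimization for unit jobs on identical machines. Dolev and Warmuth \cite{dolev} and Nederlof et al.\ \cite{nederlof} decompose normalized schedules at selected time slots. A preprint by OpenAI \cite{openai} obtained a polynomial-time algorithm for three machines, and Jansen \cite{jansen} gave one for every fixed number. Jansen and Ohnesorge \cite{ohnesorge} use bounded descriptions to approximate the minimum makespan of moldable jobs.

Five ingredients of Sections~\ref{s:plans}--\ref{s:bound} appear, for unit jobs, in \cite{openai}: lexicographically normalized schedules, separators for a set closed under ancestors, a boundary condition that survives rearrangement (our F4), reversal of time, and dynamic programming over sets with bounded descriptions.

The results on unit jobs do not yield a response time bound. They minimize over schedules, whereas $R^*$ is a supremum over demands and over schedules constrained by work conservation. Narrow and skip stages handle this difference. In addition, our vertices are divisible, run at different speeds and may occur on both sides of a separator. This requires the collection step, the count of pieces and the rounding. The five-part recursion of Lemma~\ref{l:split} takes the place of the inherited lists of \cite{openai}.

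\section{Conclusions}

On any fixed number of uniform processors, the worst-case response time of a DAG task, over all work-conserving schedules and all execution times up to the WCETs, has a fully polynomial-time approximation scheme that errs on the safe side. The most pressing question is whether its running time can be made practical. When $m$ is part of the input, multiplying the length of one work-conserving schedule at the WCETs by Jaffe's factor gives a safe bound within $\sqrt m+1/2$ of $R^*$. We leave open the gap between this factor and that of Theorem~\ref{t:hard}.

\section*{Appendix-A: Proof of Theorem~\ref{t:hard}}

We use Zuckerman's theorem \cite{zuckerman}, applied to the complement graph: for every fixed $\eta>0$, it is NP-hard to approximate the independence number of an $h$-vertex graph within a factor $h^{1-\eta}$. The product construction below follows the approach of Chalermsook et al.\ \cite{chalermsook} to semi-induced matchings.

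\begin{proof}
Let $\Gamma$ be a simple graph with $h$ vertices and independence number $\alpha$. Put $r=\lceil1/\eta\rceil$ and $k=h^r$. Two $r$-tuples $x,y$ of vertices of $\Gamma$ \emph{conflict} if $x_i$ and $y_i$ are adjacent for some $i$.

For each tuple $x$, the DAG has a vertex $u_x$ with WCET $k$ and a group $U_x$ of $k^2$ vertices with WCET $2$. Vertex $u_x$ precedes all of $U_y$ if $x=y$ or if $x$ and $y$ conflict. There are $m=k^3+k$ processors, one of speed $k^2$ and the others of speed $1$. The construction takes polynomial time. Since $m=n$, every eligible vertex runs at speed at least $1$. We show that
\begin{equation}\label{e:gap}
\alpha^r\le R^*\le 5rh\,\alpha^r .
\end{equation}

For the lower bound, fix a maximum independent set. List the $\alpha^r\le k$ tuples of its vertices as $x^1,x^2,\dots$. No two of them conflict. Give $u_{x^j}$ the demand $j-1$, give each vertex of $U_{x^j}$ the demand $2-1/k^2$, and give all other vertices the demand $0$.

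Run the vertices $u_{x^j}$ on slow processors. Group $U_{x^j}$ then becomes eligible at time $j-1$. During $[j-1,j]$, each of its vertices in turn spends time $1/k^2$ on the fast processor, and spends the remaining time on a slow one. All of them finish exactly at time $j$. This execution is work-conserving and has response time $\alpha^r$.

For the upper bound, take any execution, and let $f(x)$ be the finishing time of $u_x$. For $1\le i\le r$ and a vertex $z$ of $\Gamma$, let $\mu(i,z)$ be the largest $f(x)$ such that $x_i$ is adjacent to $z$, or $0$ if there is none. The last ancestor of $U_y$ finishes at time
\[
\max\{f(y),\ \mu(1,y_1),\dots,\mu(r,y_r)\}.
\]
Call $y$ \emph{special} if $f(y)>\mu(i,y_i)$ for all $i$. Two special tuples cannot conflict, since each would have a larger value of $f$ than the other. So for each $i$, the $i$th entries of the special tuples form an independent set. There are therefore at most $\alpha^r$ special tuples, and the displayed maximum takes at most $rh+\alpha^r$ different values.

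A group is finished at most two time units after its last ancestor. Hence some group vertex is eligible for a total time of at most $2(rh+\alpha^r)$. At all other times before the end, the fast processor runs some $u_x$. These vertices have total WCET $k^2$, so this takes time at most $1$. The response time is thus at most $1+2(rh+\alpha^r)$, which proves (\ref{e:gap}).

Now suppose that $R^*\le B\le m^{1/3-\eta}R^*$. From (\ref{e:gap}) and $m\le2h^{3r}$ we get
\[
\alpha\le B^{1/r}\le(10r)^{1/r}h^{1-3\eta+1/r}\alpha\le10\,h^{1-2\eta}\alpha .
\]
For all sufficiently large $h$, the number $\lfloor B^{1/r}\rfloor$ therefore approximates $\alpha$ within the factor $h^{1-\eta}$. Smaller graphs can be solved exhaustively. So computing $B$ in polynomial time implies P${}={}$NP.
\end{proof}

\end{document}
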